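# A short landscape analysis of the subspace power method

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the non-convex program behind the Subspace Power Method (SPM) for symmetric tensor decomposition. Kileel, Klock and Pereira proved two landscape theorems for this program, one under deterministic frame conditions and one for overcomplete tensors. Both say that the second-order critical points above an explicit level are exactly $2K$ strict local maximizers, located near the $K$ tensor components and their negatives. We obtain both theorems, with their stated constants, from one short and elementary argument. It rests on a single estimate: the projection of a rank-one tensor is approximately reproduced by its large correlations with the components. The argument also removes one of the three hypotheses of the overcomplete theorem, and replaces the noise size $\Delta$ by $O(\Delta^2)$ in the level and in the squared recovery error.

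## 1 Introduction

Many estimation problems lead to a real symmetric tensor

$$T=\sum_{i=1}^K\lambda_i a_i^{\otimes m},\qquad a_i\in\mathbb S^{D-1},$$

whose components $a_i$ are to be recovered. The classical power method maximizes $\langle T,x^{\otimes m}\rangle$ over the sphere. When the components are not orthogonal, the maximizers are in general displaced from them.

The Subspace Power Method of Kileel and Pereira [5] avoids this bias. Put $n=\lceil m/2\rceil\ge2$ and $\mathcal A=\operatorname{Span}\{a_1^{\otimes n},\dots,a_K^{\otimes n}\}$. From a noisy copy of $T$, the method computes a subspace $\hat{\mathcal A}\approx\mathcal A$ of symmetric tensors, and then solves

$$\max_{x\in\mathbb S^{D-1}}\ \|P_{\hat{\mathcal A}}(x^{\otimes n})\|_F^2, \tag{nSPM-P}$$

where $P_{\hat{\mathcal A}}$ is the orthogonal projector. Without noise, each $\pm a_i$ attains the largest possible value, $1$. The question is whether other second-order critical points can trap the method.

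**Prior theory.** Ge and Ma [3] studied the classical objective on a superlevel set for random overcomplete tensors. For $n=2$, Fiedler, Fornasier, Klock and Rauchensteiner [1, Sec. 6.3] analyzed local maximizers of nSPM-P under a frame condition. The closest work to ours is that of Kileel, Klock and Pereira [4]. Their Theorem 7 treats ranks $K=O(D)$, and their Theorem 16 treats ranks with $K\log^nK=o(D^n)$. The two proofs share an outline but use separate estimates. The overcomplete analysis has since been applied to neural network identification [2], and SPM has been extended to partially symmetric tensors [6]. We know of no proof of the two theorems other than the original one.

**Main contributions.** We prove one landscape theorem (Theorem 4), under a frame condition that constrains only the correlations $\langle a_i,x\rangle$ above a threshold. Threshold zero gives [4, Thm. 7]. A threshold of order $\log(K)/D$ on the squared correlations gives [4, Thm. 16]. The proof needs the optimality conditions, one lemma, and two applications of that lemma. It uses no result of [4]. Section A lists which steps of the original proof disappear and which ideas we keep. The deflation analysis that [4, Thm. 18] builds on the landscape theorems is not revisited.

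## 2 Notation

**Vectors and tensors.** Juxtaposition denotes the tensor product, so $x^{n-k}y^k=x^{\otimes(n-k)}\otimes y^{\otimes k}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_n$ for the $\ell_n$-norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The components $a_1,\dots,a_K$ are always unit vectors, and $[K]=\{1,\dots,K\}$. The Gram matrix $G_n$ has entries $\langle a_i,a_j\rangle^n$.

**Subspaces.** Throughout, $\hat{\mathcal A}$ is an arbitrary subspace of symmetric tensors of order $n$. The orthogonal projectors from $(\mathbb R^D)^{\otimes n}$ onto $\mathcal A$ and $\hat{\mathcal A}$ are $P$ and $Q$, and

$$\Delta=\|P-Q\|_{\rm op},\qquad F(x)=\|Px^n\|^2,\qquad \hat F(x)=\|Qx^n\|^2 .$$

## 3 Optimality conditions for the Subspace Power Method

A point is *second-order critical* for nSPM-P if, along every great circle through it, $\hat F$ has zero first derivative and nonpositive second derivative there. These derivatives are described by the quadratic form

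$$\Phi_x(y)=n\|Q(x^{n-1}y)\|^2+(n-1)\langle Qx^n,x^{n-2}y^2\rangle .$$

The following calculation appears in [4, Prop. 3]. We rederive it in Section B.

**Proposition 1** (Optimality conditions). *For orthogonal unit vectors $x,z$, the first two derivatives of $t\mapsto\hat F(x\cos t+z\sin t)$ at $0$ are*

$$2n\langle Qx^n,x^{n-1}z\rangle\qquad\text{and}\qquad 2n\big(\Phi_x(z)-\hat F(x)\big). \tag{1}$$

*If $x$ is second-order critical, then every unit vector $y$ satisfies*

$$\Phi_x(y)\le\big(1+2(n-1)\langle x,y\rangle^2\big)\hat F(x). \tag{2}$$

## 4 Main results

We first name the conclusion shared by the two theorems of [4].

**Definition 2.** A level $\ell$ is *benign* if nSPM-P has exactly $2K$ second-order critical points with $\hat F\ge\ell$, each is a strict local maximizer, and for each such point $x^*$ there is a unique pair $(i,s)\in[K]\times\{\pm1\}$ with $\|x^*-sa_i\|^2\le2\Delta/n$.

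### 4.1 Tensors under a thresholded frame condition

**Definition 3.** For $\theta,\delta\ge0$ and $c\ge1$, consider the following conditions.

- **T1.** For every $x\in\mathbb S^{D-1}$, the set $I(x)=\{i:\langle a_i,x\rangle^2>\theta\}$ satisfies $\sum_{i\in I(x)}\langle a_i,x\rangle^2\le1+\delta$.
- **T2.** $G_n$ is invertible and $\|G_n^{-1}\|_{\rm op}\le c$.

Requiring $c\ge1$ is no restriction, since $G_n$ has unit diagonal.

**Theorem 4** (Main result). *Assume T1 and T2, and put $\varepsilon=K\theta^n$. Let $0<\ell\le1-\Delta^2$ satisfy*

$$\delta+3\Big(\frac{c\,\varepsilon}{\ell}\Big)^{1/n}+\frac32\,\frac{\Delta}{\sqrt\ell}\ \le\ \kappa:=\frac1{6c^2n^2}. \tag{3}$$

*Then $\ell$ is benign. Moreover, each pair $(i,s)$ corresponds to exactly one of the $2K$ points $x^*$, and*

$$\|x^*-sa_i\|^2\le\frac{12\Delta^2}{n}.$$

*In particular, if $\Delta=0$, these points are the global maximizers $\pm a_i$.*

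**Remark 5** (Dependence on the noise). Both occurrences of $\Delta^2$ have the right order. Spurious local maximizers of value $\Delta^2$ can occur [4, Lem. 9]. For the distance, take $K=1$ and $\hat{\mathcal A}=\operatorname{Span}\{b^n\}$, with $b$ a unit vector near $a_1$. Then $b$ is a maximizer, and $\Delta^2=1-\langle a_1,b\rangle^{2n}\le n\|b-a_1\|^2$.

### 4.2 Low-rank tensors

For $k\ge2$, let $\rho_k=\sup_{x\in\mathbb S^{D-1}}\sum_i|\langle a_i,x\rangle|^k-1\ge0$.

**Corollary 6** (Deterministic theorem, [4, Thm. 7]). *Let*

$$\tau=\frac16-n^2\rho_2-(n^2+n)\rho_n,\qquad \Delta_0=\frac{2\tau}{2+4\tau+3n^2}.$$

*If $\tau>0$ and $0<\Delta<\Delta_0$, then the level $\dfrac{2+2\tau+3n^2}{2\tau}\,\Delta$ is benign. If $\tau\ge0$ and $\Delta=0$, then the second-order critical points of positive value are exactly the $2K$ global maximizers $\pm a_i$.*

The condition $\tau>0$ in the noisy case is implicit in [4].

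### 4.3 Overcomplete tensors

The matrix $A=[a_1|\cdots|a_K]$ is *$(p,\delta)$-RIP*, for $1\le p\le K$ and $0<\delta<1$, if $\|A_J^\top A_J-\mathrm{Id}\|_{\rm op}\le\delta$ for every set $J$ of $p$ columns. The overcomplete theorem of [4] makes three assumptions.

- **A1.** $A$ is $(\lceil c_\delta D/\log K\rceil,\delta)$-RIP.
- **A2.** $\max_{i\ne j}\langle a_i,a_j\rangle^2\le c_1\log(K)/D$.
- **A3.** $\|G_n^{-1}\|_{\rm op}\le c_2$.

We do not need A2.

**Corollary 7** (Overcomplete theorem, [4, Thm. 16]). *Assume A1 and A3, and let $\varepsilon_K=K\log^n(K)/D^n$. There are $\delta_0,\Delta_0>0$ depending only on $n,c_2$, and $C$ depending also on $c_\delta$, with the following property. If $\delta<\delta_0$, $\Delta\le\Delta_0$ and $C\varepsilon_K\le\frac12$, then the level*

$$C\varepsilon_K+5\Delta$$

*is benign, and so is the lower level $C\varepsilon_K+5\Delta^2/\Delta_0$. If $\Delta=0$, the $2K$ points are exactly the $\pm a_i$.*

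When $\varepsilon_K\to0$ as $D\to\infty$, as assumed in [4], the condition $C\varepsilon_K\le\frac12$ holds for all $D$ beyond some $D_0$.

## 5 Conclusion

The low-rank and overcomplete landscape theorems for SPM are two cases of one statement, and they differ only in the threshold below which correlations are ignored. Two questions remain.

- Can the factor $n^{-2}$ in (3) be improved?
- For random components and $\Delta=0$, can the level condition be removed, as asked in [4]? Our argument does not reach values below order $\varepsilon$, where the small correlations may dominate.

---

# Supplementary material

**Organization.**

- Section A: Overview of the proof
- Section B: Derivation of the optimality conditions
- Section C: Proof of Theorem 4
- Section D: Proofs of Corollaries 6 and 7

## A Overview of the proof

For a unit vector $x$, write $\zeta_i=\langle a_i,x\rangle$ and $I=I(x)$, and define

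$$S_k=\sum_{i\in I}\zeta_i^k\,x^{n-k}a_i^k\qquad(2\le k\le n).$$

For orthonormal components and $\theta=0$, one has $PS_k=Px^n$ exactly. Lemma S.1 shows that under T1 and T2 this identity holds with small relative error, provided $F(x)$ is not too small.

Now sum (2) over $y=a_i$, $i\in I$, with weights $\zeta_i^2$. The term of indefinite sign becomes $\langle Qx^n,S_2\rangle$, which the lemma identifies as roughly $\hat F(x)$. This forces a second-order critical point into a small cap around some $\pm a_i$. On these caps, the approximation $Px^n\approx S_n$ gives concavity.

Several ideas here come from [4]: the plan of localizing and then proving concavity, the use of (2) at the components, and the closing argument on each cap. Their overcomplete proof also separates large from small correlations and uses the weights $\zeta_i^2$.

The difference is that we sum before estimating. In [4, Secs. F–H], $Px^n$ is expanded in the basis $a_i^n$, and a family of remainders is bounded index by index. Each regime has its own remainder bounds, localization and concavity proof. The deterministic regime also needs an analysis of the signs and order of the expansion coefficients, and the overcomplete regime needs a repeated bootstrap of the objective value. Lemma S.1 makes the expansion coefficients, the remainders, the bootstrap and the distinction between regimes unnecessary.

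## B Derivation of the optimality conditions

*Proof of Proposition 1.* Since $\hat{\mathcal A}$ consists of symmetric tensors, $Q$ ignores the order of tensor factors. Hence

$$Q(x\cos t+z\sin t)^n=\Big(1-\frac{nt^2}2\Big)Qx^n+nt\,Q(x^{n-1}z)+\binom n2t^2\,Q(x^{n-2}z^2)+O(t^3).$$

Taking squared norms gives (1).

Let $x$ be second-order critical, and write $y=\alpha x+w$ with $w\perp x$. Then

$$\Phi_x(y)=(2n-1)\alpha^2\hat F(x)+2(2n-1)\alpha\langle Qx^n,x^{n-1}w\rangle+\Phi_x(w).$$

By (1), the middle term vanishes and $\Phi_x(w)\le(1-\alpha^2)\hat F(x)$. This gives (2). ∎

## C Proof of Theorem 4

Assume the hypotheses of Theorem 4, keep the notation $\zeta_i,I,S_k$ of Section A, and set

$$\lambda=(c\varepsilon/\ell)^{1/n},\qquad \beta=c(\delta+3\lambda),\qquad \nu=\frac{\Delta}{\sqrt\ell},\qquad r=\frac1{3cn^2}.$$

Condition (3) and $\ell\le1\le c$ give

$$2\beta+3\nu\le r\le\tfrac1{12},\qquad \delta\le\beta\le\tfrac1{24},\qquad \Delta\le\nu\le\tfrac1{36},\qquad \theta,\varepsilon\le\lambda\le\tfrac1{72}. \tag{S.1}$$

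For any tensor $V$ of order $n$, the normal equations give $\|PV\|^2=b^\top G_n^{-1}b$, where $b_j=\langle V,a_j^n\rangle$. Also, each $a_j^n$ is a unit vector in $\mathcal A$. Therefore

$$\max_j\langle V,a_j^n\rangle^2\le\|PV\|^2\le c\sum_j\langle V,a_j^n\rangle^2. \tag{S.2}$$

### C.1 An approximate reproducing formula

**Lemma S.1.** *If $F(x)\ge\ell/2$, then for $2\le k\le n$,*

$$\|P(S_k-x^n)\|\le\tfrac32\beta\sqrt{F(x)},\qquad\text{and}\qquad \sum_{i\in I}\zeta_i^{2n}\ge(1-\beta)^2F(x).$$

*Proof.* Write $F=F(x)$, $g_{ij}=\langle a_i,a_j\rangle$, $v=(\zeta_j^2)_{j\in[K]}$ and $N=\|v\|_n$. By (S.2), $\ell/2\le F\le cN^n$, so

$$\varepsilon^{1/n}=\lambda(\ell/c)^{1/n}\le\sqrt2\,\lambda N. \tag{S.3}$$

For each $j$,

$$\langle S_k-x^n,a_j^n\rangle=\zeta_j^{n-k}\Big(\sum_{i\in I}\zeta_i^kg_{ij}^k-\zeta_j^k\Big).$$

If $j\in I$, the term $i=j$ cancels $\zeta_j^k$. If $j\notin I$, then $\zeta_j^2\le\theta$. Since $t\mapsto t^{k/2}$ is superadditive on $[0,\infty)$, in both cases

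$$|\langle S_k-x^n,a_j^n\rangle|\le|\zeta_j|^{n-k}u_j^{k/2},\qquad u_j:=\theta+\sum_{i\in I\setminus\{j\}}\zeta_i^2g_{ij}^2. \tag{S.4}$$

Let $H_{ij}=g_{ij}^2$ if $i\ne j$ and $g_{ij}^2>\theta$, and let $H_{ij}=0$ otherwise. By T1 at the points $a_j$, the symmetric matrix $H$ has row sums at most $\delta$. Hölder's inequality gives $(Hv)_j^n\le\delta^{n-1}\sum_iH_{ij}v_i^n$, and summing over $j$ gives $\|Hv\|_n\le\delta N$ (Schur's test). By T1 at $x$, we have $u_j\le(Hv)_j+(2+\delta)\theta$. So by (S.3),

$$\|u\|_n\le\delta N+(2+\delta)\varepsilon^{1/n}\le(\delta+3\lambda)N=\beta N/c .$$

Put $M=N^{n/2}$. Then (S.2), (S.4) and Hölder's inequality yield

$$\|P(S_k-x^n)\|^2\le c\sum_jv_j^{n-k}u_j^k\le cN^{n-k}\|u\|_n^k\le\beta^2M^2. \tag{S.5}$$

It remains to compare $M$ with $\sqrt F$. Since $S_n\in\mathcal A$,

$$\sum_{i\in I}\zeta_i^{2n}=\langle S_n,Px^n\rangle=F+\langle P(S_n-x^n),Px^n\rangle. \tag{S.6}$$

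The indices outside $I$ contribute at most $\varepsilon$ to $M^2=\sum_j\zeta_j^{2n}$, and $\varepsilon\le\beta^2M^2$ by (S.3). Thus

$$M^2\le F+\beta M\sqrt F+\beta^2M^2\le(\sqrt F+\beta M)^2,$$

so $M\le\sqrt F/(1-\beta)\le\frac32\sqrt F$. Now (S.5) gives the first claim. Inserting that claim in (S.6) gives $\sum_{i\in I}\zeta_i^{2n}\ge(1-\frac32\beta)F\ge(1-\beta)^2F$. ∎

### C.2 Localization of second-order critical points

**Proposition S.2.** *If $x$ is second-order critical and $\hat F(x)\ge\ell$, then $\max_i\zeta_i^2>1-r$.*

*Proof.* Write $f=\hat F(x)$ and $q=\sum_{i\in I}\zeta_i^4$. We have $|\sqrt{F(x)}-\sqrt f|\le\Delta\le\nu\sqrt f$, so $F(x)\ge\ell/2$ and Lemma S.1 applies. Multiply (2) at $y=a_i$ by $\zeta_i^2$ and sum over $i\in I$. By T1,

$$nY^2+(n-1)\langle Qx^n,S_2\rangle\le\big(1+\delta+2(n-1)q\big)f, \tag{S.7}$$

where $Y=\big(\sum_{i\in I}\zeta_i^2\|Q(x^{n-1}a_i)\|^2\big)^{1/2}$. We show that $Y^2$ and $\langle Qx^n,S_2\rangle$ are both nearly as large as $f$.

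By (S.2), $|\zeta_i|^{n-1}\le\|Q(x^{n-1}a_i)\|+\Delta$. Multiply by $|\zeta_i|$, take $\ell_2$-norms over $I$, and apply the lemma:

$$Y\ge(1-\beta)(\sqrt f-\Delta)-(1+\beta)\Delta\ge(1-\beta-2\nu)\sqrt f .$$

Hence $Y^2\ge(1-2\beta-4\nu)f$.

Next, $\|S_2\|\le1+\delta$ and $\langle S_2,x^n\rangle=q\ge0$, so $\|S_2-x^n\|\le\frac32$. By the lemma,

$$\|Q(S_2-x^n)\|\le\tfrac32\beta(\sqrt f+\Delta)+\tfrac32\Delta\le(\tfrac32\beta+2\nu)\sqrt f .$$

Hence $\langle Qx^n,S_2\rangle=f+\langle Qx^n,Q(S_2-x^n)\rangle\ge(1-\frac32\beta-2\nu)f$.

Substitute both bounds in (S.7), and use $n\ge2$ and (S.1):

$$1-q\le\frac{\delta+n(2\beta+4\nu)+(n-1)(\frac32\beta+2\nu)}{2(n-1)}\le\tfrac{13}4\beta+5\nu\le\tfrac53r. \tag{S.8}$$

Let $t=\max_{i\in I}\zeta_i^2$. From $q\le(1+\delta)t$ and (S.8) we get $t>\frac45$. Also $q\le t^2+(1+\delta-t)^2$, and this bound increases with $t$ for $t\ge\frac45$. If $t\le1-r$, then $\delta\le r/2$ and $r\le\frac1{12}$ would give

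$$q\le(1-r)^2+(\tfrac32r)^2=1-2r+\tfrac{13}4r^2<1-\tfrac53r,$$

contrary to (S.8). ∎

### C.3 Concavity near the components

**Proposition S.3.** *If $\max_i\zeta_i^2\ge1-r$, then the second derivative of $\hat F$ at $x$ along any unit-speed great circle is at most $-n/6$.*

*Proof.* By (S.2), $F(x)\ge(1-r)^n\ge1-nr\ge\frac56$, so Lemma S.1 applies. Fix a unit vector $z\perp x$, and let $X=\sum_j\zeta_j^{2n-2}\langle a_j,z\rangle^2$.

Since $\langle a_j,z\rangle^2\le1-\zeta_j^2$, the indices in $I$ contribute to $X$ at most

$$\sum_{j\in I}\zeta_j^2(1-\zeta_j^2)\le1+\delta-(1-r)^2\le2r+\delta .$$

By T1 at $z$, the other indices contribute at most $\theta^{n-1}(1+\delta+K\theta)\le2\theta+\varepsilon\le3\lambda$. Thus $cX\le2cr+\beta$.

By (S.2) and the lemma with $k=n$,

$$\|P(x^{n-1}z)\|^2\le cX,\qquad \langle Px^n,x^{n-2}z^2\rangle\le\langle S_n,x^{n-2}z^2\rangle+\tfrac32\beta\le X+\tfrac32\beta .$$

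Replacing $Q$ by $P$ changes $\langle QV,W\rangle$ by at most $\Delta$ for unit tensors $V,W$. It therefore changes $\Phi_x(z)-\hat F(x)$ by at most $2n\Delta\le2n\nu$. Consequently,

$$\begin{aligned}
\Phi_x(z)-\hat F(x)&\le(2n-1)(2cr+\beta)+\tfrac32(n-1)\beta-(1-nr)+2n\nu\\
&\le-1+(5n-2)cr+(2n-1)(2\beta+3\nu)\\
&\le-1+(7n-3)cr=-1+\frac{7n-3}{3n^2}\le-\frac1{12}.
\end{aligned}$$

The claim follows from (1). ∎

### C.4 Completing the proof

*Proof of Theorem 4.* Consider the $2K$ caps

$$B_{i,s}=\{x\in\mathbb S^{D-1}:\langle x,sa_i\rangle\ge\sqrt{1-r}\}.$$

Opposite caps are disjoint. Caps with different indices are disjoint by T1, because $1-r>\theta$ and $2(1-r)>1+\delta$. By Proposition S.2, the caps contain every second-order critical point with $\hat F\ge\ell$.

A cap contains the shorter great-circle arc between any two of its points, and $\hat F$ is strictly concave along that arc by Proposition S.3. So each cap contains at most one critical point.

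Let $x^*$ maximize $\hat F$ on $B_{i,s}$, and let $\phi$ be its angle to $sa_i$. We have $1-\hat F(sa_i)=\|(P-Q)a_i^n\|^2\le\Delta^2$. Along the arc from $x^*$ to $sa_i$, the initial derivative of $\hat F$ is nonpositive. Taylor's theorem and Proposition S.3 give

$$1-\Delta^2\le\hat F(sa_i)\le\hat F(x^*)-\frac n{12}\phi^2\le1-\frac n{12}\phi^2 .$$

Thus $\hat F(x^*)\ge\ell$, and

$$\|x^*-sa_i\|^2\le\phi^2\le\frac{12\Delta^2}n\le\frac{2\Delta}n .$$

Finally, a unit vector $x$ with $\|x-s'a_j\|^2\le2\Delta/n$ satisfies $\langle x,s'a_j\rangle\ge1-\Delta/n>1-r/2>\sqrt{1-r}$, so it lies in the interior of $B_{j,s'}$. In particular $x^*$ is interior to $B_{i,s}$. It is therefore a critical point, and by Proposition S.3 it is second-order critical and a strict local maximizer. Since the caps are disjoint, the same observation shows that $(i,s)$ is the only pair with $\|x^*-sa_i\|^2\le2\Delta/n$. ∎

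## D Proofs of Corollaries 6 and 7

*Proof of Corollary 6.* Condition T1 holds with $\theta=0$ and $\delta=\rho_2$, so $\varepsilon=0$. The absolute off-diagonal row sums of $G_n$ are at most $\rho_n<1$. By Gershgorin's theorem, T2 holds with $c=1/(1-\rho_n)$. Since

$$n^2\rho_2+\tau=\tfrac16-(n^2+n)\rho_n\le\tfrac16(1-\rho_n)^2=n^2\kappa,$$

condition (3) holds whenever $\Delta/\sqrt\ell\le2\tau/(3n^2)$.

If $\Delta=0$ and $\tau\ge0$, every $\ell\in(0,1]$ qualifies, which proves the noiseless assertion.

Otherwise, let $L=(2+2\tau+3n^2)/(2\tau)$ and $\ell=L\Delta$. Then $\Delta<\Delta_0=1/(L+1)$. It follows that $0<\ell<1-\Delta\le1-\Delta^2$ and

$$\frac{\Delta}{\sqrt\ell}=\sqrt{\frac\Delta L}<\frac1L\le\frac{2\tau}{3n^2}.$$

So Theorem 4 applies. ∎

*Proof of Corollary 7.* Condition T2 holds with $c=c_2$. Let $p=\lceil c_\delta D/\log K\rceil$ and $\theta=2\log(K)/(c_\delta D)$, so that $\varepsilon=(2/c_\delta)^n\varepsilon_K$. By A1, any $p$ of the numbers $\langle a_i,x\rangle^2$ sum to at most $1+\delta<2\le p\theta$. Hence $|I(x)|<p$, and T1 follows.

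With $\kappa=1/(6c_2^2n^2)$, choose

$$\delta_0=\frac\kappa3,\qquad \Delta_0=\frac{\kappa^2}5,\qquad C=c_2\Big(\frac{18}{c_\delta\kappa}\Big)^n .$$

Let $\ell$ be either of the two stated levels. Then $\ell\ge C\varepsilon_K>0$ and $\ell\ge25\Delta^2/\kappa^2$, so each of the three terms on the left of (3) is at most $\kappa/3$. Also $\ell\le\frac12+\kappa^2\le1-\Delta^2$. So Theorem 4 applies. ∎
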